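# Learning Causal Representations from a Single Environment: Identifiability and Gaussian Twins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a latent causal graph can be recovered from one observational distribution, with no restriction on the pattern of the mixing matrix. The best existing guarantee treats nonlinear models with additive Gaussian noise and recovers only the layers of the graph. We give an exact criterion, which covers arbitrary graphs and real-analytic noise densities outside explicit exceptional cases. A non-degenerate additive noise model is identifiable up to surrounded-node ambiguity, graph included, if and only if no two nodes with Gaussian noise have the same children. For the empty graph this is the classical criterion of independent component analysis. When such pairs exist, an explicit condition on the mechanisms makes the true graph the unique sparsest one. For analytic models, the results extend to injective piecewise affine mixing. The proofs adapt the row-span argument of Jin and Syrgkanis (2023), with points of the sample space taking the place of environments.

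## 1 Introduction

Many datasets record indirect measurements of a few interacting quantities. Predicting how such a system responds to change requires knowing what these quantities are and which of them influence which. Causal representation learning seeks both from the measurements (Schölkopf et al., 2021). Its basic obstacle is identifiability, since very different latent models can produce the same data.

Most guarantees overcome this obstacle with several environments, usually interventions on single latent variables (Squires et al., 2023; Varıcı et al., 2023). Jin and Syrgkanis (2023) showed that sufficiently diverse environments are enough for linear models, and Ng et al. (2025) treated additive noise models. Often, however, only one distribution is available.

A second body of work uses one distribution but constrains the mixing, typically by giving each latent variable measurements of its own (Silva et al., 2006; Xie et al., 2020). Welch, Zhang and Uhler (2024) dropped this constraint. For nonlinear mechanisms with additive Gaussian noise, they recover each variable up to mixing with its own layer and all upstream layers. They also show that the noises within a layer cannot in general be separated. This leaves open whether the *graph* can be identified, and for which models.

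We answer this question using an idea of Jin and Syrgkanis. As the environment varies, the linear form that computes a node's noise sweeps out the span of that node and its parents. Dimensions of these spans reveal the edges, and their intersections reveal the variables. In a nonlinear model, the gradient of a noise function already varies from point to point, so one distribution supplies the same spans. The remaining difficulty is to identify the noise functions, for which linear independent component analysis (ICA) is no longer available.

Our contributions are as follows.

- We prove that the graph and the latent variables are identifiable, up to surrounded-node ambiguity, exactly when there are no *Gaussian twins* (Theorems 1 and 2).
- When twins are allowed, we give a condition under which the true graph is the unique sparsest one (Theorem 3). This recovers the whole graph in the Gaussian setting of Welch et al.
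- We give a population-level recovery procedure (Theorem 4), and extend the identifiability results to piecewise affine mixing (Theorem 5).

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph on $[d]$, with parent sets $\mathrm{pa}(i)$ and child sets $\mathrm{ch}(i)$. A *model* generates data by
$$z_i=f_i(z_{\mathrm{pa}(i)})+\epsilon_i,\qquad x=Gz. \tag{1}$$
Here $G$ has full column rank and each mechanism $f_i$ is $C^2$. The noises are independent, with densities $e^{\nu_i}$ where $\nu_i\in C^2(\mathbb R)$. A node is *Gaussian* if its noise is. By shifting and rescaling, we take the Gaussian noises of the true model to be standard.

The support of $x$ is a $d$-dimensional subspace, which we identify with $\mathbb R^d$. Write $z=Hx$, let $h_i$ be the rows of $H$, and let $a_i$ be the columns of $H^{-1}$. For a direction $b$, put $b_i=h_i(b)$, and let $\partial_b$ be the directional derivative. We regard $f_i$ and $\epsilon_i$ also as functions of $x$, so that
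$$\log p(x)=\sum_{i=1}^d\nu_i(\epsilon_i(x))+\text{const}.$$
A *candidate* is any model that generates the same distribution as the true one. Its components carry hats. Our question is:

> *For which models does the observational distribution determine the latent graph, and what remains ambiguous?*

## 3 Surrounded nodes, Gaussian twins and a notion of identifiability

The first ambiguity is familiar from soft interventions (Varıcı et al., 2023; Jin and Syrgkanis, 2023).

**Definition 1.** Let $\mathrm{sur}(j)=\{k\in\mathrm{pa}(j):\mathrm{ch}(j)\subseteq\mathrm{ch}(k)\}$ and $\overline{\mathrm{sur}}(j)=\mathrm{sur}(j)\cup\{j\}$. We write $(H,\mathcal G)\sim_{\rm sur}(\hat H,\hat{\mathcal G})$ if there is a graph isomorphism $\pi:\mathcal G\to\hat{\mathcal G}$ such that
$$\hat h_{\pi(j)}\in\mathrm{span}\{h_k:k\in\overline{\mathrm{sur}}(j)\}\quad\text{for all }j.$$

Thus the graph is recovered exactly, and $z_j$ is recovered up to scale whenever $\mathrm{sur}(j)=\emptyset$. The second ambiguity comes from rotations of Gaussian noise.

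**Definition 2.** Two distinct Gaussian nodes are *Gaussian twins* if they have the same set of children, possibly empty.

## 4 Identifiability of additive noise models from one environment

### 4.1 Problem setup

A linear effect can be absorbed into the mixing matrix, so some nonlinearity is needed. We use the non-degeneracy condition of Jin and Syrgkanis, replacing weight vectors in different environments by gradients at different points.

**Assumption 1 (Non-degeneracy).** For each $i$, the gradients of $f_i$ have affine hull $\mathbb R^{\mathrm{pa}(i)}$. Equivalently, $\partial_wf_i$ is non-constant for every nonzero $w\in\mathbb R^{\mathrm{pa}(i)}$.

Two non-Gaussian families obstruct identification even when $z$ is observed (Zhang and Hyvärinen, 2009). With $c_2,\kappa\ne0$ and $r>0$, call a log-density

- *log-gamma* if it has the form $c_0+c_1t+c_2e^{\kappa t}$, as for the Gumbel law;
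- *logit-beta* if it has the form $c_0+c_1t+c_2\log(1+re^{\kappa t})$, as for the logistic law.

A function is of *softplus type* if it is an affine function plus a multiple of
$$\log\frac{r_1+r_2e^{\kappa t}}{r_3+r_4e^{\kappa t}},\qquad r_1,\dots,r_4\ge0.$$

**Assumption 2.** Every $\nu_i$ is real-analytic, and the following hold.

- (a) No $\nu_i$ is log-gamma.
- (b) If $\nu_i$ is logit-beta, there is no nonzero $w\in\mathbb R^{\mathrm{pa}(i)}$ such that $t\mapsto f_i(y+tw)$ is of softplus type for almost every $y$.
- (c) If $\nu_i$ is Gaussian, then $\partial_w^2f_i\not\equiv0$ for every nonzero $w\in\mathbb R^{\mathrm{pa}(i)}$.

Condition (c) is the directional nonlinearity assumed by Welch et al. For analytic noise outside the three families, such as Student's $t$, Assumption 2 places no restriction on the mechanism. We impose it only on the true model.

### 4.2 Identifiability guarantee

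**Theorem 1.** Suppose that the true model satisfies Assumptions 1 and 2 and has no Gaussian twins. Then every candidate satisfying Assumption 1 obeys $(H,\mathcal G)\sim_{\rm sur}(\hat H,\hat{\mathcal G})$.

No sparsity of the graph or of the mixing is required. The next result shows that both ambiguities of Section 3 are real.

**Theorem 2 (Counterpart to Theorem 1).** Suppose that the true model satisfies Assumptions 1 and 2.

1. Let $M$ be invertible, with $M_{jk}=0$ for $k\notin\overline{\mathrm{sur}}(j)$. Then $\hat H=MH$ gives a candidate with graph $\mathcal G$ that satisfies Assumption 1.
2. If there are Gaussian twins, some candidate satisfies Assumption 1 and is not $\sim_{\rm sur}$-equivalent to the true model. If the twins have different parents, its graph can be chosen non-isomorphic to $\mathcal G$.

Hence the absence of Gaussian twins is necessary and sufficient. In the empty graph, all nodes have the same children, and the criterion becomes Comon's (1994) requirement of at most one Gaussian source.

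With twins, the graph can still be selected by sparsity, provided that Gaussian mechanisms do not cancel one another.

**Assumption 3.** Whenever a linear combination over Gaussian nodes satisfies $\sum_i c_i\,\partial_b^2f_i\equiv0$, we have $b_{\mathrm{pa}(i)}=0$ for every $i$ with $c_i\neq0$.

This follows from Assumption 2(c) if at most one node is Gaussian. It also holds if the functions $\partial_{z_k}\partial_{z_l}f_i$, for Gaussian $i$ and $k\le l$ in $\mathrm{pa}(i)$, are linearly independent.

**Theorem 3.** Suppose that the true model satisfies Assumptions 1–3. Then every candidate, degenerate or not, has at least as many edges as $\mathcal G$. In case of equality, there is an isomorphism $\pi:\mathcal G\to\hat{\mathcal G}$ such that
$$\hat h_{\pi(i)}\in\mathrm{span}\{h_k:k\in\overline{\mathrm{sur}}(i)\cup D_i\},$$
where $D_i$ consists of the Gaussian twins of $i$ that also have the same parents as $i$.

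The proofs are in Appendix D.

## 5 A two-step recovery procedure

**Step 1. Fit any triangular model.** Find an invertible linear map $x\mapsto y$ and $C^2$ functions $F_j$ such that the residuals $\hat\epsilon_j=y_j-F_j(y_1,\dots,y_{j-1})$ are independent. A solution exists, because the true model is one.

**Step 2. Count dimensions.** For a function $g$, define
$$\overline W(g)=\mathrm{span}\{\nabla g(x):x\in\mathbb R^d\},\qquad W(g)=\mathrm{span}\{\nabla g(x)-\nabla g(x'):x,x'\in\mathbb R^d\}.$$
Put $W_j=W(\hat\epsilon_j)$ and $\overline W_j=\overline W(\hat\epsilon_j)$. Draw the edge $j\to i$ exactly when
$$\dim(W_i\cap\overline W_j)-\dim(W_i\cap W_j)=1. \tag{2}$$
As the $j$-th unmixing row, choose any vector outside $W_j$ in
$$\overline W_j\cap\bigcap_{i:\,j\to i}W_i. \tag{3}$$

**Theorem 4.** Suppose that the true model satisfies Assumptions 1 and 2 and has at most one Gaussian node. For every solution of Step 1, the output of Step 2 is $\sim_{\rm sur}$-equivalent to $(H,\mathcal G)$.

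Step 2 is a closed-form version of the rank and intersection steps in the LiNGCReL algorithm of Jin and Syrgkanis. Step 1 is a non-convex problem, and we make no claim about its running time.

## 6 Identifiability under piecewise affine mixing

Now let $x=g(z)$, where $g$ is continuous, injective, and affine on each of finitely many closed polyhedra covering $\mathbb R^d$. This includes every injective ReLU network.

**Theorem 5.** Suppose that two such models generate the same distribution, and that both have real-analytic mechanisms and noise log-densities. Then $\hat g^{-1}\circ g$ is an invertible affine map. Consequently, Theorems 1–3 hold in this class, with the latent variables compared up to translation.

## 7 Conclusions

Nonlinear mechanisms can supply the variation that linear models obtain from several environments. Under Assumptions 1 and 2, Gaussian twins are the only obstacle to identification up to surrounded-node ambiguity.

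All our results concern the population distribution. We have not classified the models excluded by Assumption 2, which include those with Laplace or Gumbel noise. Efficient estimation from finite samples also remains open.

## References

- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
- J. Jin, V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
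- E. Lukacs. A characterization of the gamma distribution. *Annals of Mathematical Statistics*, 1955.
- I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. *AISTATS*, 2025. arXiv:2604.23800.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- Á. Ribot, A. Seigal, P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- B. Schölkopf et al. Toward causal representation learning. *Proceedings of the IEEE*, 2021.
- R. Silva, R. Scheines, C. Glymour, P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 2006.
- C. Squires, A. Seigal, S. Bhate, C. Uhler. Linear causal disentanglement via interventions. *ICML*, 2023.
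- B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, A. Tajer. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.
- R. Welch, J. Zhang, C. Uhler. Identifiability guarantees for causal disentanglement from purely observational data. *NeurIPS*, 2024. arXiv:2410.23620.
- F. Xie et al. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.
- K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.

## A Related works

**Observational identifiability.** The closest work is Welch et al. (2024). Building on Rolland et al. (2022), they detect Gaussian sinks through constant second derivatives of $\log p$ and remove them layer by layer. Our Lemma 3 extends this characterization of sink directions beyond Gaussian noise. Ribot et al. (2025) identify generic mixtures of pairwise mean independent sources. Sources generated by (1) are typically not mean independent.

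**Additive noise models.** Lemma 2 is a form of the bivariate analysis of Hoyer et al. (2009) and Zhang and Hyvärinen (2009). We prove it under our regularity conditions and do not claim the classification as new. Reduction to the bivariate case appears in Peters et al. (2014), where the variables are observed.

**Other ingredients.** Lemma 1 and the first part of Theorem 2 adapt arguments of Jin and Syrgkanis (2023). Variation of derivatives across points has been used to identify structured decoders (Zheng et al., 2022; Lachapelle et al., 2023). Theorem 5 follows the analytic continuation argument that Kivva et al. (2022) use for Gaussian mixture priors.

## B Illustrating examples

**Example 1 (Separation within a layer).** Take Gaussian noises, edges $1\to3$, $2\to3$, $2\to4$, $3\to4$, and mechanisms satisfying Assumption 2(c). Nodes 1 and 2 lie in the same layer, meaning that their longest paths to a sink have equal length. All four child sets differ, so Theorem 1 identifies the graph, and identifies $z_1$ and $z_2$ up to scale. A rotation mixing $z_1$ and $z_2$ would make the mechanism of node 4 degenerate.

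**Example 2 (Arbitrary graphs).** For any graph with Gaussian noises, let $f_i=\sum_{r=1}^{|\mathrm{pa}(i)|}\sin(w_{ir}^\top z_{\mathrm{pa}(i)})$, with frequencies drawn from a joint density. Almost surely, the sinusoids are linearly independent and the frequencies of each node form a basis. The identity in Assumption 3 then forces $c_i(w_{ir}^\top b_{\mathrm{pa}(i)})^2=0$ for all $i,r$. So Assumptions 1–3 hold, and Theorem 3 applies.

**Example 3 (The exceptional families).** Let $\gamma_1,\gamma_2,\gamma_3$ be independent standard exponential variables. The sum of two of them is independent of their ratio (see Lukacs, 1955).

The variables $z_i=\log\gamma_i$, $i=1,2$, follow the empty graph. But $y=z_1-z_2$ and
$$z_2=-\log(1+e^y)+\log(\gamma_1+\gamma_2)$$
form a non-degenerate model with one edge. Thus Assumption 2(a) cannot be dropped.

The variables $z_i=\log(\gamma_i/\gamma_3)$, $i=1,2$, satisfy
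$$z_2=\log(1+e^{z_1})+\log\frac{\gamma_2}{\gamma_1+\gamma_3},$$
and both noises are logit-beta. By symmetry, $z_2$ can also serve as the root. Thus Assumption 2(b) cannot be dropped.

## C Auxiliary lemmas

Write $P_i=\mathrm{span}\{h_j:j\in\mathrm{pa}(i)\}$.

**Lemma 1.** In any model, $W(\epsilon_i)\subseteq P_i$. Under Assumption 1, we have $W(\epsilon_i)=P_i$ and $\overline W(\epsilon_i)=P_i+\mathbb Rh_i$, and
$$\partial_b\epsilon_i\text{ is constant}\ \Longrightarrow\ b_{\mathrm{pa}(i)}=0\text{ and }\partial_b\epsilon_i=b_i. \tag{4}$$
In that case, when applied to the functions $\epsilon_i$, condition (2) says that $j\in\mathrm{pa}(i)$, and the space (3) is $\mathrm{span}\{h_k:k\in\overline{\mathrm{sur}}(j)\}$.

*Proof.* We have $\nabla\epsilon_i=h_i-\sum_{j\in\mathrm{pa}(i)}(\partial_{z_j}f_i)h_j$. This gives the statements about spans, and (4).

Under Assumption 1, all these spaces are spanned by subsets of the basis $(h_k)$. The left side of (2) is therefore $|\mathrm{pa}(i)\cap\{j\}|$. The space (3) is spanned by the $h_k$ with $k\in\mathrm{pa}(j)\cup\{j\}$ and $\mathrm{ch}(j)\subseteq\mathrm{ch}(k)$. ∎

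**Lemma 2.** Let $\nu$ be a real-analytic log-density and $\mu$ a $C^2$ log-density. Let $\xi,\eta,\phi,\psi\in C^2(\mathbb R)$, with $\int e^\xi<\infty$ and $\phi$ non-constant. Suppose that
$$\xi(u)+\nu(v-\phi(u))=\eta(v)+\mu(u-\psi(v))\quad\text{on }\mathbb R^2.$$
Then one of the following holds:

1. $\nu$ and $\mu$ are Gaussian, and $\phi$ is affine;
2. $\nu$ is log-gamma;
3. $\nu$ is logit-beta, and $\phi$ is of softplus type but not affine.

*Proof.* Call the common value $\Lambda(u,v)$. The right side gives $\Lambda_{uv}=-\psi'(v)\Lambda_{uu}$. With $t=v-\phi(u)$, the left side gives
$$\Lambda_{uv}=-\phi'\nu''(t),\qquad \Lambda_{uu}=\xi''+\phi'^2\nu''(t)-\phi''\nu'(t).$$

Let $J$ be a maximal open interval on which $\phi'\ne0$, and put $\alpha=\xi''/\phi'$ and $\beta=\phi''/\phi'$ on $J$. These do not both vanish identically. Otherwise $J=\mathbb R$ and $\xi$ is affine, contradicting integrability.

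Choose an interval $I$ on which $\nu''\ne0$. On $I$, write $s=\nu'(t)$ and $\nu''=R(s)$. For $u\in J$ and $t\in I$, the identities above yield $\psi'(v)\neq0$ and
$$\frac{\alpha(u)-\beta(u)s}{R(s)}+\phi'(u)=\frac1{\psi'(v)}.$$
Fixing two values of $v$ and solving for $\alpha,\beta$ shows that they are $C^1$. Differentiating in $u$, with $\partial_us=-\phi'R(s)$, gives
$$\alpha'-\beta's+\phi'\,[\,2\beta R(s)+(\alpha-\beta s)R'(s)\,]=0 \tag{5}$$
for all $u\in J$ and $s\in\nu'(I)$. Two derivatives in $s$ give $(\alpha-\beta s)R'''(s)=0$. Hence $R(s)=As^2+Bs+C$. By analyticity, $\nu''=A\nu'^2+B\nu'+C$ on all of $\mathbb R$.

We use the following elementary fact. A non-constant solution of $y'=Ay^2+By+C$ that is defined on all of $\mathbb R$ is

- affine, if $A=B=0$;
- a constant plus an exponential, if $A=0\ne B$;
- a logistic curve between two distinct real roots, if $A\neq0$.

Applied to $\nu'$, these cases make $\nu$ Gaussian, log-gamma and logit-beta, respectively.

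Comparing coefficients in (5) gives
$$\beta'=\phi'(B\beta+2A\alpha),\qquad \alpha'=-\phi'(2C\beta+B\alpha). \tag{6}$$
In particular $\beta'=B\phi''+2A\xi''$. So $\beta=(\log|\phi'|)'$ is bounded on bounded subsets of $J$, and $\phi'$ cannot vanish at a finite endpoint. Hence $J=\mathbb R$.

If $\nu$ is Gaussian, then $A=B=0$ and $C<0$. By (6), $\beta$ is constant and $\xi''=\phi'(k-2C\phi')$ for a constant $k$. If $\beta\ne0$, then $\xi''\to+\infty$ at one end of the line, contradicting integrability. So $\phi$ is affine and $\xi''$ is constant. Then $\mu''=\Lambda_{uu}$ is constant, which is case 1.

If $A\ne0$, then $\lambda^2=B^2-4AC>0$. Use the strictly monotone function $\phi$ as the independent variable. We have $d\phi'/d\phi=\beta$, and (6) gives $d^2\beta/d\phi^2=\lambda^2\beta$. Therefore
$$\phi'=k_0+k_1e^{\lambda\phi}+k_2e^{-\lambda\phi}.$$
The positive function $F=e^{\lambda\phi}$ solves $F'=\lambda(k_1F^2+k_0F+k_2)$ on $\mathbb R$. By the same elementary fact, $\phi$ is of softplus type. It is not affine, since $\beta\equiv0$ would force $\alpha\equiv0$ in (6). This is case 3. ∎

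From now on, the true model satisfies Assumption 2. A *triangular system* is a list of functions
$$e_k=\ell_k-F_k(\ell_1,\dots,\ell_{k-1}),\qquad k=1,\dots,m,$$
each paired with a log-density $\omega_k$. Here the $\ell_k$ are linearly independent linear forms and the $F_k$ are $C^2$. The *log-density of the system* is $L=\sum_k\omega_k(e_k)$.

The system is *admissible* if each pair $(e_k,\omega_k)$ is of one of two kinds:

- it equals $(\epsilon_i,\nu_i)$ for a non-Gaussian true node $i$;
- $\omega_k$ is standard Gaussian, and for every direction $b$,
$$\partial_b^2e_k\equiv0\ \Longrightarrow\ \partial_be_k\text{ is constant}. \tag{7}$$

By Assumption 2(c), the true noise functions in topological order form an admissible system.

**Lemma 3.** Let $L$ be the log-density of an admissible system. Suppose that $L=\mu(e)+\rho$, where $\mu$ is a $C^2$ log-density and $e,\rho$ are $C^2$ functions with $\partial_be=1$ and $\partial_b\rho=0$. Then:

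- (a) Every $c_k=\partial_be_k$ is constant, and $c\neq0$. If several $c_k$ are nonzero, all the corresponding $\omega_k$ are Gaussian.
- (b) $e=\sum_kc_ke_k/\|c\|^2+\text{const}$.
- (c) Up to a constant, $\rho$ is the log-density of a triangular system of length $m-1$. This system keeps the $e_k$ with $c_k=0$. Its other members are standard Gaussian, and are combinations of the remaining $e_k$ whose coefficient vectors are orthonormal and orthogonal to $c$.

*Proof.* (a) We use induction on $m$. Since $L$ is non-constant along $b$, there is a largest $k$ with $\partial_be_k\not\equiv0$. Write $L_k=\sum_{i\le k}\omega_i(e_i)$. Then $L_k=\mu(e)+\rho_k$ with $\partial_b\rho_k=0$.

If $\ell_i(b)=0$ for all $i<k$, then $c_k=\ell_k(b)$ and all other $c_i$ vanish, as required. Otherwise, choose $a$ with $\ell_i(a)=\delta_{ik}$, and restrict $L_k$ to the plane $x+ub+va$. This gives the identity of Lemma 2, with $\nu=\omega_k$ and
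$$\xi(u)=L_{k-1}(x+ub),\quad \phi(u)=-e_k(x+ub),\quad \eta(v)=\rho_k(x+va),\quad \psi(v)=-e(x+va).$$
The function $\exp L_{k-1}$ is a density in $(\ell_1,\dots,\ell_{k-1})$, and $b$ is nonzero in these coordinates. By Fubini's theorem, $e^\xi$ is integrable for almost every $x$. Moreover, $\phi$ is non-constant for all $x$ in a nonempty open set.

Suppose that $e_k=\epsilon_i$ for a non-Gaussian node $i$. By Lemma 2 and Assumption 2(a), $\nu_i$ is logit-beta. For almost every $x$, the function $\phi$ is then either constant, or non-affine of softplus type. Assumption 2(b) forces $b_{\mathrm{pa}(i)}=0$. So $\phi$ is affine, hence constant, for almost every $x$. This contradicts the choice of $k$.

Thus $\omega_k$ is Gaussian. Lemma 2 shows that $\mu$ is Gaussian and, by continuity, that $\partial_b^2e_k\equiv0$. By (7), $c_k$ is constant. Hence
$$\partial_b^2L_{k-1}=\mu''+c_k^2=:-\theta$$
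is constant, and $\theta>0$ by integrability.

Put $e^\circ=-\partial_bL_{k-1}/\theta$. This function is $C^2$, because $\partial_bL_{k-1}(x)=\tfrac12[L_{k-1}(x+b)-L_{k-1}(x-b)]$. Also $\partial_be^\circ=1$, and $L_{k-1}+\theta(e^\circ)^2/2$ is constant along $b$. So the induction hypothesis applies to $e_1,\dots,e_{k-1}$. If it leaves a single nonzero $c_i$, then $c_i^2\omega_i''=-\theta$, so $\omega_i$ is Gaussian too. This proves (a).

(b) and (c). Let $r$ be the first index with $c_r\ne0$. By triangularity, $\ell_i(b)=0$ for $i<r$ and $\ell_r(b)=c_r$. Define $e^*=\sum_kc_ke_k/\|c\|^2$. For $k\ne r$, set $e_k'=e_k$ if $c_k=0$, and otherwise set
$$e_k'=e_k-c_k\frac{\sum_{i<k}c_ie_i}{\sum_{i<k}c_i^2}.$$
Then $\partial_be^*=1$ and $\partial_be_k'=0$. The coefficient vectors of these $m$ functions are pairwise orthogonal. Rescale each $e_k'$ so that its coefficient vector has unit length. By (a) and the rotation invariance of the standard Gaussian,
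$$L=\mu^*(e^*)+\sum_{k\ne r}\omega_k(e_k')+\text{const}$$
for some log-density $\mu^*$.

On each line parallel to $b$, the difference $e-e^*$ is a constant $\delta$. Normalizing $e^L$ on that line gives $\mu(\cdot+\delta)=\mu^*$. A probability density has no nonzero period, so $\delta$ is the same on all lines. This proves (b), and shows that $\rho=\sum_{k\ne r}\omega_k(e'_k)+\text{const}$.

Finally, $e_k'(x)=e_k'(x-\ell_r(x)b/c_r)$. Hence the $e_k'$ are triangular in suitable multiples of the forms $\ell_k-(\ell_k(b)/c_r)\ell_r$, $k\ne r$. ∎

## D Omitted proofs

Number the candidate's nodes in topological order, and put $\hat L_m=\sum_{j\le m}\hat\nu_j(\hat\epsilon_j)$. The decomposition
$$\hat L_m=\hat\nu_m(\hat\epsilon_m)+\hat L_{m-1} \tag{8}$$
has the form required in Lemma 3, with $b=\hat a_m$. Equalities between log-densities below hold up to additive constants.

### D.1 Proof of Theorem 1

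We prove the following by downward induction on $m$. There is a set $S$ of $m$ true nodes such that:

- the functions $(\epsilon_i)_{i\in S}$ form an admissible system with log-density $\hat L_m$;
- for some bijection $\sigma:\{m+1,\dots,d\}\to[d]\setminus S$, each $\hat\epsilon_j$ with $j>m$ is an invertible affine function of $\epsilon_{\sigma(j)}$.

This holds for $m=d$. Assume it for some $m\ge1$. Both models are non-degenerate, so Lemma 1 gives
$$\hat P_j=P_{\sigma(j)}\qquad\text{for all }j>m. \tag{9}$$

Apply Lemma 3 to (8), and let $K=\{i\in S:c_i\ne0\}$. We claim that all nodes of $K$ have the same children in $\mathcal G$.

By (4), we have $b_{\mathrm{pa}(i)}=0$ and $c_i=b_i$ for every $i\in S$. Hence no node of $K$ has a child in $S$. For $i\in K$, Lemma 3(b) now shows that $\partial_{a_i}\hat\epsilon_m$ is the nonzero constant $c_i/\|c\|^2$. Applying (4) to the candidate yields
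$$\hat h_m(a_i)\neq0\qquad\text{for all }i\in K. \tag{10}$$

It remains to consider the possible children $\sigma(j)$ with $j>m$.

- If $m$ is a parent of $j$ in $\hat{\mathcal G}$, then $\hat h_m\in P_{\sigma(j)}$ by (9). By (10), every node of $K$ is a parent of $\sigma(j)$.
- Otherwise, every element of $\hat P_j=P_{\sigma(j)}$ vanishes on $b=\hat a_m$. Since $b_i\ne0$ for $i\in K$, no node of $K$ is a parent of $\sigma(j)$.

This proves the claim. If $|K|\ge2$, Lemma 3(a) would give Gaussian twins. So $K$ is a single node, which we call $\sigma(m)$. Parts (b) and (c) of Lemma 3 complete the induction.

The two models therefore have the same noise functions, up to order and invertible affine changes. Such changes preserve $W$ and $\overline W$. By Lemma 1, condition (2) produces the same graph for both models, and (3) produces the same subspaces. Hence $(H,\mathcal G)\sim_{\rm sur}(\hat H,\hat{\mathcal G})$. ∎

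### D.2 Proof of Theorem 2

*Part 1.* The matrix $M$ is triangular in a topological order, so $M_{ii}\ne0$. If $j\in\mathrm{pa}(i)$, then $\overline{\mathrm{sur}}(j)\subseteq\mathrm{pa}(i)$. Thus $\hat z_{\mathrm{pa}(i)}$ is an invertible linear function of $z_{\mathrm{pa}(i)}$. Moreover,
$$\hat z_i=M_{ii}f_i+\sum_{k\in\mathrm{sur}(i)}M_{ik}z_k+M_{ii}\epsilon_i.$$
This is a model with graph $\mathcal G$. It satisfies Assumption 1, which is preserved by rescaling a mechanism, adding a linear function of the parents, and changing the parent coordinates.

*Part 2.* Let $i,j$ be Gaussian twins. Neither is an ancestor of the other, since that would create a cycle. For $\theta\neq0$, put
$$\hat z_i=z_i+\theta z_j,\qquad \hat z_j=z_j-\theta z_i,$$
and keep the other variables. The new noises $\epsilon_i+\theta\epsilon_j$ and $\epsilon_j-\theta\epsilon_i$ are independent.

Give both nodes the parent set $Q=\mathrm{pa}(i)\cup\mathrm{pa}(j)$. The new graph is acyclic: since the twins share their children, any cycle could be rerouted into a closed directed walk in $\mathcal G$. The mechanisms of the children undergo an invertible change of parent coordinates, so they remain non-degenerate.

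We claim that $f_i+\theta f_j$ is non-degenerate on $\mathbb R^Q$ for all small $\theta\ne0$. If not, there are nonzero $\theta_n\to0$ and unit vectors $w_n\to w$ with
$$(\nabla^2f_i+\theta_n\nabla^2f_j)\,w_n\equiv0.$$
In the limit $\nabla^2f_i\,w\equiv0$, so $w_{\mathrm{pa}(i)}=0$. Multiplying the display by $w^\top/\theta_n$ and passing to the limit gives $\partial_w^2f_j\equiv0$. By Assumption 2(c), $w_{\mathrm{pa}(j)}=0$. Hence $w=0$, a contradiction. The same argument applies to $f_j-\theta f_i$.

Under $\sim_{\rm sur}$, every candidate variable is a nonzero multiple of some $z_k$ plus a combination of the parents of $k$. The variable $z_i+\theta z_j$ is not of this form. Finally, if $\mathrm{pa}(i)\ne\mathrm{pa}(j)$, the new graph has more edges than $\mathcal G$. ∎

### D.3 Proofs of Theorems 3 and 4

**Proposition 1.** Suppose that the true model satisfies Assumptions 2 and 3. After rescaling its variables and shifting its noises, every candidate satisfies $\hat\epsilon=O\epsilon$ for an orthogonal matrix $O$. Each row of $O$ is supported either on one non-Gaussian node or on Gaussian nodes only.

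*Proof.* By Assumption 3, every linear combination of the Gaussian noise functions satisfies (7). Starting from the true system, we may therefore apply Lemma 3 to (8) for $m=d,\dots,1$, and each resulting system is admissible.

Step $m$ expresses $\hat\epsilon_m$, up to a constant, as a combination of the true noise functions with the stated support. Its coefficient vector is orthogonal to those of all remaining members. Normalizing these vectors gives the rows of $O$. ∎

*Proof of Theorem 3.* The annihilator of $W(g)$ is $\{b:\partial_bg\text{ is constant}\}$. Proposition 1 and Assumptions 1 and 3 therefore give
$$\sum_{i:\,O_{ji}\ne0}P_i=W(\hat\epsilon_j)\subseteq\hat P_j.$$
Since $\det O\ne0$, some permutation $\pi$ has $O_{\pi(i),i}\ne0$ for all $i$. For every such permutation, $P_i\subseteq\hat P_{\pi(i)}$. Summing dimensions proves the inequality between the edge counts.

Suppose that equality holds. Then $P_i=\hat P_{\pi(i)}$ for every such $\pi$. Each nonzero entry of $O$ lies on such a permutation, because its cofactor equals the entry up to sign. Thus
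$$O_{ji}\ne0\ \Longrightarrow\ \hat P_j=P_i. \tag{11}$$
Taking gradients in $\hat\epsilon=O\epsilon$ and $\epsilon=O^\top\hat\epsilon$ now gives
$$\hat h_j-\sum_iO_{ji}h_i\in\hat P_j,\qquad h_i-\sum_jO_{ji}\hat h_j\in P_i. \tag{12}$$

Suppose that $O_{ji}\neq0$. By (11) and (12), $h_i$ occurs in the expansion of $\hat h_j$, and $\hat h_j$ occurs in the expansion of $h_i$. Fix one permutation $\pi$ as above. The space $P_k=\hat P_{\pi(k)}$ is a coordinate subspace in both bases, so
$$h_i\in P_k\iff\hat h_j\in\hat P_{\pi(k)}. \tag{13}$$
Taking $j=\pi(i)$ shows that $\pi$ is a graph isomorphism.

By (11) and (13), the nodes in the support of row $\pi(i)$ share their parents and children, so they lie in $\{i\}\cup D_i$. By (12), any other node occurring in $\hat h_{\pi(i)}$ is a parent of $i$. Since $\hat h_{\pi(i)}\in P_k$ for every child $k$ of $i$, that node lies in $\mathrm{sur}(i)$. ∎

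*Proof of Theorem 4.* The residual map of Step 1 is a $C^2$ diffeomorphism with constant Jacobian determinant. The independent residuals thus have positive $C^2$ densities, and define a candidate on a complete acyclic graph.

With at most one Gaussian node, Assumption 3 holds and $O$ in Proposition 1 is a signed permutation matrix. By Lemma 1, (2) and (3) return the true graph and the spaces $\mathrm{span}\{h_k:k\in\overline{\mathrm{sur}}(j)\}$, up to this permutation. A vector chosen outside $W_j$ has a nonzero coefficient on $h_j$, so the chosen rows form a basis. ∎

### D.4 Proof of Theorem 5

The images of $g$ and $\hat g$ are finite unions of closed polyhedra, so both equal the support of $x$. In particular, the latent dimensions agree. The bijection $\tau=\hat g^{-1}\circ g$ is affine on each of finitely many closed polyhedra covering $\mathbb R^d$, hence continuous. Refine these polyhedra to the cells of a hyperplane arrangement.

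On each open cell $C$, the map $\tau$ agrees with an invertible affine map $\tau_C$. The latent densities satisfy
$$p_z=(\hat p_z\circ\tau_C)\,|\det\tau_C|$$
on $C$, and hence everywhere by analyticity.

Let $C,C'$ share a facet in the hyperplane $\{\ell=0\}$, where $\ell$ is affine. The map $T=\tau_{C'}^{-1}\tau_C$ preserves the law of $z$ and fixes this hyperplane pointwise. So $T(z)=z+\ell(z)w$ for some $w$, and $\ell\circ T=\theta\ell$ for some $\theta$. Since $\ell(z)$ and $\theta\ell(z)$ have the same law, $|\theta|=1$.

If $\theta=-1$, a point $z\in C$ near the relative interior of the facet has $Tz\in C'$ and $\tau(Tz)=\tau(z)$. This contradicts injectivity. So $\theta=1$, and $T^nz=z+n\ell(z)w$ has the law of $z$ for every $n$. This forces $w=0$.

Adjacent cells thus carry the same affine map, so $\tau$ is affine. The candidate is then, up to translation, a linearly mixed candidate for the distribution of $z$, and Theorems 1 and 3 apply. The candidates of Theorem 2 remain in the present class, because linear changes of the latent variables preserve analyticity and piecewise affinity. ∎
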